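# On Repairing Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained sampler should draw a solution of a formula $\varphi$ with probability proportional to a weight function. The tester Barbarik2 of Meel, Pote and Chakraborty checks this by running the sampler on formulas with two solutions, under an assumption called subquery consistency. Its verdict leaves the sampler as biased as it was. We ask whether the same queries can remove the bias.

We show that they can, and we determine the price. Our algorithm, Mend, turns any subquery consistent sampler with multiplicative distortion at most $R$ into an *exactly* ideal sampler. It needs neither an ideal sampler nor a model count. It makes $O(R\cdot tilt)$ expected calls per sample, where $tilt$ is the largest ratio of two weights, and this is optimal in the worst case. For fixed $R>1$ we also find the optimal long-run cost for *every* distribution of weights. It is $\Theta(1+spread)$, where $spread$ is an explicit variance. When the weights have no large gaps, $spread$ is of the order of the variance of the log-weight, which can be exponentially smaller than $tilt$. For uniform sampling, six calls reduce the error from $\varepsilon$ to $O(\varepsilon^2)$, and no smaller constant suffices.

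## 1 Introduction

Probabilistic inference, software testing and hardware verification all rely on *constrained sampling*: given a formula $\varphi$ and weights on its assignments, draw a solution with probability proportional to its weight. Exact samplers are slow, so users turn to approximate or heuristic ones.

Chakraborty and Meel [5] made it practical to test such tools when the weights are uniform. Meel, Pote and Chakraborty [12] extended this to arbitrary weights with Barbarik2. Their *kernel* restricts $\varphi$ to two chosen solutions, and the tester observes which one the sampler prefers. Soundness assumes *subquery consistency*, meaning that the preference reflects the sampler's distribution on $\varphi$.

Testing leaves the user with a difficulty. A rejected sampler must be abandoned, and an accepted one may still be biased enough to affect a long computation. Yet the kernel exposes the direction of the bias as well as its presence. This suggests a question: *can the kernel turn a biased sampler into an ideal one, and how many calls does that take?*

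The main contribution of this paper is an algorithm, Mend, that does so, together with matching lower bounds.

1. **Exact repair.** Suppose the sampler distorts the odds of any two solutions by a factor of at most $R$. Mend produces exactly ideal samples at $O(R\cdot tilt)$ expected calls each, however many solutions $\varphi$ has. In the worst case $R\cdot tilt/4$ calls are necessary.
2. **The optimal cost for every distribution of weights.** We define a parameter $spread\le tilt/4$. Given one solution of each order of magnitude of weight, Mend makes $O_R(1+spread)$ calls per sample. It can also collect these solutions itself, at a one-time cost. For every distribution of weights, black-box repair needs $\max\{1,spread\}$ calls per sample.
3. **A sharp constant.** For uniform weights, cancelling the bias to first order takes exactly six calls.

The second result matters because $tilt$ is often enormous. It exceeds $10^{11}$ on the benchmarks of [12]. We give two formulas with the same weight function and the same tilt $2^n$, whose repair costs are $\Theta(n)$ and $\Theta(2^n)$.

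## 2 Notations and Preliminaries

Let $\Omega$ be the set of solutions of $\varphi$, projected on the sampling set, and let $w$ be a positive weight function on $\Omega$. The ideal sampler $\mathcal A$ has distribution $p\propto w$. The sampler under repair, $\mathcal G$, has distribution $q$. Put
$$r(x)=\frac{q(x)}{p(x)},\qquad \tau(x,y)=\max\Big\{\frac{w(x)}{w(y)},\frac{w(y)}{w(x)}\Big\},\qquad tilt=\max_{x,y}\tau(x,y).$$

**Definition 1 (Distortion).** The distortion of $\mathcal G$ is $\max r/\min r$.

Since $\mathbb E_p r=1$, distortion at most $R$ implies $1/R\le r\le R$. Following [12], $\mathcal G$ is *$\varepsilon$-close* on $\varphi$ if $|r-1|\le\varepsilon$, and *$\eta$-far* if $\|p-q\|_1\ge\eta$. An $\varepsilon$-close sampler has distortion at most $(1+\varepsilon)/(1-\varepsilon)$, and distortion $1+\varepsilon$ implies $\varepsilon$-closeness.

Bounded distortion also covers samplers that a tester must reject. If $r$ takes the two values $R^{\pm1/2}$, then $\|p-q\|_1=2(\sqrt R-1)/(\sqrt R+1)$.

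### 2.1 The Kernel and the Subquery Consistency Assumption

A *plain call* runs $\mathcal G$ on $\varphi$. A *pair call* on $(u,v)$ runs $\mathcal G$ on the formula that the kernel of [12] builds from $u$ and $v$. All calls are independent.

**Definition 2 (Subquery consistency [5, 12]).** $\mathcal G$ is *consistent* if a pair call on $(u,v)$ returns $u$ with probability $q(u)/(q(u)+q(v))$, and $v$ otherwise.

When $u=v$, we replace the call by a fair choice between its first and second argument.

**Definition 3 (Repairer).** An *$(R,M)$-repairer* is an algorithm that makes plain and pair calls. For every $\varphi$, $w$ and consistent $\mathcal G$ of distortion at most $R$, it halts almost surely and outputs $M$ independent samples from $p$. It is *$\delta$-approximate* if, instead, the joint law of its outputs is within total variation distance $\delta$ of $p^{\otimes M}$.

Repairers are *black-box*. They receive no description of $\varphi$, and they use solutions only by reading their weights, testing equality, making pair calls and outputting them. Barbarik2 works in this way too. A lower bound needs some such restriction, because an algorithm that reads $\varphi$ and has unlimited time needs no calls.

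### 2.2 Spread and Ladders

Let $w_1<w_2<\cdots$ be the distinct weights of solutions, and put $d(t)=\sqrt t-1/\sqrt t$.

**Definition 4 (Spread).** A solution $x$ of weight $w_i$ has *height* $h(x)=\sum_{j<i}d(w_{j+1}/w_j)$. We define
$$spread=\operatorname{Var}_{x\sim p}h(x).$$

Height is log-weight with the large gaps stretched.

**Lemma 1.** For all $x,y$ we have $\ln\tau(x,y)\le|h(x)-h(y)|\le d(\tau(x,y))$. Hence
$$\operatorname{Var}_p(\ln w)\le spread\le tilt/4.$$
If every $w_{j+1}/w_j$ is at most $e^b$, then $spread\le\big(2\sinh(b/2)/b\big)^2\operatorname{Var}_p(\ln w)$.

*Proof.* On $u\ge0$, the function $d(e^u)=2\sinh(u/2)$ is convex, vanishes at $0$ and is at least $u$. It is therefore superadditive, and at most $u\,d(e^b)/b$ on $[0,b]$. Sum over the gaps between $w(x)$ and $w(y)$. For the variances, use $\operatorname{Var}f=\frac12\mathbb E(f(x)-f(y))^2$ for independent $x,y$, and $\operatorname{Var}f\le(\max f-\min f)^2/4$. ∎

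**Definition 5 (Ladder).** A *bucket* is a set $\{x\in\Omega:2^j\le w(x)<2^{j+1}\}$. A *ladder* $\Lambda$ consists of one solution, called a *rung*, from each nonempty bucket.

A ladder has at most $2+\log_2 tilt$ rungs. They need not be random, so a constraint solver can supply them.

The path $P_\Lambda(x,y)$ starts at $x$, visits in order the rungs in the buckets strictly between those of $x$ and $y$, and ends at $y$. For a path $P=(z_0,\dots,z_k)$, edge $i$ has *length* $m_i=\lceil\sqrt{\tau(z_{i-1},z_i)}\,\rceil$, and we write $|P|=\sum_i m_i$.

### 2.3 Doubling a Coin

We use one published algorithm, which we call Double.

**Lemma 2 (Huber [10, Theorem 1], with $C=2$ and $\epsilon=1/2$).** Given a coin with unknown success probability $b\le1/4$, Double simulates a coin with success probability exactly $2b$. It uses at most $38$ flips in expectation.

## 3 Related Work

Conditional sampling was introduced in [3, 4], and Narayanan [14] obtained nearly tight bounds for identity testing with pair queries. For fixed error parameters, Barbarik2 makes $O(tilt^2)$ calls [12]. Its successor Barbarik3, which also evaluates ideal probabilities, makes $O(n)$ calls on $n$ variables [15]. These algorithms output only a verdict.

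Canonne, Gouleakis and Rubinfeld [2] introduced *sampling correctors*, which restore properties such as monotonicity or uniformity. They asked in general terms whether conditional queries give faster correctors. We know of no earlier treatment of weighted targets on an unknown solution set. The rejection step of Jerrum, Valiant and Vazirani [11] also gives exact samples, but it requires approximate counts for subproblems.

The closest work is that of Fotakis, Kalavasis and Tzamos [7]. From comparisons of random pairs, they sample exactly from the distribution that governs the comparisons, which here would be $q$. Their cost is polynomial in $|\Omega|$. We sample from a different distribution, choose the pairs, and pay nothing for the size of $\Omega$. Like them, we thin the outcome of a comparison by known weights.

Several other tools are borrowed.

- Sanborn and Griffiths [16] used pairwise choices to drive Barker's Markov chain [1].
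- Our repeat-until-decisive loops follow the two-coin algorithm of [9].
- The power series step comes from [10, 13].
- Passing through intermediate scales is familiar from path sampling [8] and from [3].
- We analyse our walk as an electrical network [6].
- Our main lower bound is a sequential Cramér–Rao argument in the tradition of Wolfowitz [17].

## 4 An Overview of the Mend Algorithm

If $r$ were known, we could draw $y\sim q$ and accept it with probability proportional to $1/r(y)$. Mend instead draws a second solution $x$ as a reference, and accepts $y$ with probability exactly $s/(3R)$, where $s=r(x)/r(y)$. It never learns $s$. The subroutine Accept builds this decision from a coin whose odds are $s:1$.

The difficulty is to produce that coin cheaply. A direct comparison costs about $\tau(x,y)$ calls, because the lighter solution is rarely returned. Comparisons between neighbouring rungs are cheaper, and $s$ is the product of their odds. But multiplying odds in the usual way, by waiting until all the coins agree, takes time exponential in the number of rungs.

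The subroutine Duel runs a random walk along the path. It launches excursions from both ends until one gets across. The walk is reversible, so the unknown biases of the rungs cancel from the ratio of the two crossing probabilities. The cost is only quadratic in the length of the path.

**Algorithm 1: Mend$(\mathcal G,R,\Lambda)$**

```
repeat
    x ← plain call;  y ← plain call
    P ← P_Λ(x,y)
    if 2R·|P|² > τ(x,y) then P ← (x,y)
    if Accept(P) = 1 then return y
```

**Algorithm 2: Accept$(P)$**

```
define Coin:
    repeat
        if Duel(P) = 0 then return 0
        with probability 1/(3R), return 1

draw J ≥ 1 with Pr[J = j] = 2^(−j)
run Double(Coin) J times
return 1 if all J results are 1, and 0 otherwise
```

**Algorithm 3: Duel$(z_0,\dots,z_k)$**

```
repeat                                        // one round
    start ← 0 with probability m_1/(m_1+m_k), otherwise k
    i ← start
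    repeat
        choose a neighbour j of i on the path, with probability
            proportional to the length of the edge joining them
        if a pair call on (z_i, z_j) returns its first argument then
            with probability min{1, w(z_j)/w(z_i)}, set i ← j
    until i ∈ {0,k}
until i ≠ start
return 1 if i = k, and 0 otherwise
```

### 4.1 Theoretical Analysis

Let $B$ be the number of nonempty buckets, and let $\mu_1,\dots,\mu_B$ be their masses under $p$, in order of weight. Let $\kappa\ge1$ be the least number such that $\mu_j\ge\min\{\mu_i,\mu_l\}/\kappa$ whenever $i<j<l$. Thus $\kappa=1$ when the masses are unimodal.

**Theorem 1 (Exact repair).** Let $\mathcal G$ be consistent, with distortion at most $R$.

- **(a)** With a ladder or with $\Lambda=\emptyset$, Mend outputs an exact sample from $p$ after $O(R\cdot tilt)$ expected calls.
- **(b)** With a ladder, the expected number of calls is also $O(R^4(1+spread))$.
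- **(c)** A variant that is given no ladder outputs $M$ independent exact samples. Its expected number of calls is
$$O_R\Big(M(1+spread)+\log(2B)\cdot\min\big\{M\kappa B,\ 1/\min_j\mu_j\big\}\Big).$$

For the lower bounds we must prevent the repairer from simply listing all solutions. Let $\varphi_\ell$ be $\varphi$ with $\ell$ additional free sampling variables that do not affect the weight. This *padding* preserves the distribution of the weight of an ideal sample, and hence every parameter in Theorem 1. We pad a sampler with uniform bits and a ladder with zeros.

We now allow the repairer a ladder and calls to $\mathcal A$. It has *cost $(c,a)$* on $(\varphi,w,\mathcal G)$ if, for infinitely many $\ell$, it makes in expectation at most $c$ calls to $\mathcal G$ and at most $a$ calls to $\mathcal A$ on the padded instance.

**Theorem 2 (Optimality).** Let $R>1$.

- **(a)** For every $(\varphi,w)$, an $(R,M)$-repairer that has cost $(c,a)$ when $\mathcal G$ happens to be ideal satisfies
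$$c\ge(M-a)\max\{1,spread\}.$$
- **(b)** For every integer $T\ge1$, there is an instance of tilt $T$ and distortion $R$ on which the cost of every $(R,M)$-repairer satisfies $c\ge(M-a)RT/4$.
- **(c)** For $\frac1{20}$-approximate repairers with $a=0$, the corresponding bounds $c\ge M\cdot spread/3$ and $c\ge MRT/12$ hold once $M$ is large enough, depending on the instance and on $R$.

So for every fixed $R>1$ and every distribution of weights, the optimal long-run cost is $\Theta_R(1+spread)$ per sample. With a ladder this holds from the first sample. An ideal sampler gives no leverage, since each call to it lowers the bound by the cost of just one output.

For uniform weights there is a simple rule that does not need to know $R$.

> **Deuce.** Draw $x$ and $y$. Make pair calls on $(x,y)$ two at a time, until both calls in a batch return the same argument. Output the *other* argument.

**Theorem 3 (Six calls).** Let the weights be uniform.

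- **(a)** Deuce makes at most $6$ calls in expectation. It turns a consistent sampler of distortion $R$ into a sampler of distortion at most $(R+1/R)/2$. In particular, an $\varepsilon$-close sampler acquires distortion at most $(1+\varepsilon^2)/(1-\varepsilon^2)$.
- **(b)** Let $c<6$ and let $\varepsilon>0$ be small enough in terms of $c$. Suppose a black-box algorithm, with no ladder or ideal sampler, makes at most $c$ expected calls on every consistent $\varepsilon$-close sampler. Then on one of these samplers, its output is at total variation distance more than $(6-c)\varepsilon/56$ from uniform.

The three theorems are proved in Appendices A, B and C.

## 5 Evaluation

This evaluation is analytical, and we report no experiments. We fix $R>1$ and assume a ladder.

**RQ1. What does repair cost for log-linear weights?** Let $w(x)\propto e^{\beta\cdot x}$ with $\|\beta\|_\infty\le1$. Suppose the solutions are connected under flips of $O(1)$ bits, as they are for monotone formulas and independent sets. Some such move crosses each gap between consecutive weights, so each gap has ratio $O(1)$.

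By Lemma 1, the optimal cost is $\Theta(1+\operatorname{Var}_p(\beta\cdot x))$, which is $O(n^2)$ on $n$ variables. Without constraints it is $\Theta(1+\|\beta\|_2^2)$, although the tilt is $e^{\|\beta\|_1}$.

**RQ2. Does tilt determine the cost?** It does not. Take variables $x_1,\dots,x_n,y_1,\dots,y_n$ and weight $2^{x_1+\dots+x_n}$. Let $\psi$ be the 2-CNF saying that all $x_i$ are equal and that $x_1=1$ forces every $y_i=0$. It has one solution of weight $2^n$ and $2^n$ solutions of weight $1$.

| Formula | tilt | spread | Optimal calls per sample |
|---|---|---|---|
| No constraints | $2^n$ | $n/9$ | $\Theta(n)$ |
| $\psi$ | $2^n$ | $(2^n-2+2^{-n})/4$ | $\Theta(2^n)$ |

Barbarik3 removed the dependence on tilt from testing. The second row shows that it cannot be removed from black-box repair.

**RQ3. What is gained over the baseline?** The natural baseline is Barker's chain with proposals from $\mathcal G$ and direct two-coin comparisons [1, 9]. Its output is only approximate. Even when $q=p$, a direct comparison costs $1+\tau(x,y)$ expected calls. In the first row of the table this averages at least $\mathbb E[w(x)/w(y)]=(10/9)^n$. Mend is exact there with $O(n)$ calls.

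## 6 Conclusion

Together with a bound on distortion, the assumption that makes Barbarik2 sound is enough to make a sampler exact. The worst-case price is $\Theta(R\cdot tilt)$, and the long-run price for each distribution of weights is $\Theta_R(1+spread)$.

We have not optimised the factor $R^4$ in Theorem 1(b). Nor have we determined the optimal cost of a single sample when no ladder is given and some buckets are very rare.

## Broader Impact

Repair can remove bias from computations that consume many samples. Its guarantee depends on consistency and on the distortion bound, and acceptance by Barbarik2 certifies neither. Appendix A.5 shows what remains true when consistency is only approximate.

# Appendix

## A Proof of Correctness of Mend

Theorem 1 follows from three lemmas. In the first two, $P=(z_0,\dots,z_k)$ is any path from $x$ to $y$, and $s=r(x)/r(y)\le R$. Expected costs of loops are computed by Wald's identity.

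**Lemma 3.** Duel$(P)$ returns $1$ with probability $s/(1+s)$. Its expected number of calls is at most $4R|P|^2$. If $k=1$, it is also at most $2\tau(x,y)$.

**Lemma 4.** Accept$(P)$ returns $1$ with probability $s/(3R)$. It runs at most $76(1+s)$ duels in expectation.

**Lemma 5.** If $\Lambda$ has a rung in every nonempty bucket strictly between those of $x$ and $y$, then $|P_\Lambda(x,y)|\le3+7|h(x)-h(y)|$.

### A.1 Proof of Lemma 3

An attempted move from $u$ to $v$ succeeds with probability
$$\alpha(u,v)=\frac{q(u)}{q(u)+q(v)}\min\Big\{1,\frac{p(v)}{p(u)}\Big\}=r(u)\,\frac{\min\{p(u),p(v)\}}{q(u)+q(v)}.$$
The last fraction is symmetric in $u$ and $v$. Define conductances and resistances by
$$C_i=m_i\,\frac{\min\{p(z_{i-1}),p(z_i)\}}{q(z_{i-1})+q(z_i)},\qquad \rho_i=\sum_{j=1}^{i}\frac1{C_j},\qquad \rho=\rho_k.$$
Put $D_i=(m_i+m_{i+1})/r(z_i)$ for $0<i<k$, and $D_i=(m_1+m_k)/r(z_i)$ for $i\in\{0,k\}$.

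From an interior vertex $i$, one call moves the walk left with probability $C_i/D_i$ and right with probability $C_{i+1}/D_i$. So $\rho_i$, evaluated at the current vertex, is a martingale while the walk is in the interior. A round begins with the move $0\to1$ with probability $C_1/D_0$, and with the move $k\to k-1$ with probability $C_k/D_k$. By optional stopping,
$$\Pr[\text{round starts at }0\text{ and reaches }i]=\frac1{D_0\rho_i}\qquad(i>0),$$
$$\Pr[\text{round starts at }k\text{ and reaches }i]=\frac1{D_k(\rho-\rho_i)}\qquad(i<k).$$
A round therefore returns $1$ with probability $1/(D_0\rho)$ and $0$ with probability $1/(D_k\rho)$. The ratio is $D_k/D_0=s$, which proves the first claim.

Let $\nu=1/D_0+1/D_k$. The expected number of rounds is $\rho/\nu$. By optional stopping again, a call made from an interior vertex $i$ is the round's last call from $i$ with probability
$$\frac1{D_i}\Big(\frac1{\rho_i}+\frac1{\rho-\rho_i}\Big).$$
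Dividing the probability of reaching $i$ by this quantity shows that a round makes at most $\nu D_i$ expected calls from $i$. Each round makes exactly one call from an endpoint. The expected total is thus at most
$$\frac\rho\nu\Big(1+\nu\sum_{0<i<k}D_i\Big)\le\rho\sum_{0\le i<k}D_i\le\frac{2\rho|P|}{\min r}.$$
Moreover,
$$\frac1{C_i}\le\frac{(1+\tau(z_{i-1},z_i))\max r}{m_i}\le2m_i\max r.$$
Hence $\rho\le2|P|\max r$, and the total is at most $4R|P|^2$.

If $k=1$, each round is one call. It is decisive with probability $(\alpha(x,y)+\alpha(y,x))/2\ge1/(2\tau(x,y))$. ∎

### A.2 Proof of Lemma 4

One pass through Coin returns $0$ with probability $1/(1+s)$, and returns $1$ with probability $s/(3R(1+s))$. So Coin runs at most $1+s$ duels in expectation, and its success probability is $b=s/(s+3R)\le1/4$. By Lemma 2, Accept returns $1$ with probability
$$\sum_{j\ge1}2^{-j}(2b)^j=\frac b{1-b}=\frac s{3R}.$$
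Since $\mathbb EJ=2$, it runs at most $2\cdot38\,(1+s)$ duels in expectation. ∎

### A.3 Proof of Lemma 5

Assume $w(x)\le w(y)$, and let $\Delta=h(y)-h(x)$. If $x$ and $y$ share a bucket, the path has length at most $2$.

Otherwise, each edge $(u,v)$ joins consecutive nonempty buckets. Let $g$ be the ratio of the least weight in the bucket of $v$ to the greatest weight in the bucket of $u$. These are consecutive distinct weights, so $d(g)\le h(v)-h(u)$. Also $\tau(u,v)\le4g$. The edge therefore has length at most $2\sqrt g+1\le2d(g)+3$.

Summing over the $k$ edges gives $|P_\Lambda(x,y)|\le2\Delta+3k$. Finally, $k-1\le\log_2\tau(x,y)\le\Delta/\ln2$ by Lemma 1, and $2+3/\ln2<7$. ∎

### A.4 Proof of Theorem 1

Let $\chi=\sum_xq(x)r(x)=\mathbb E_pr^2\ge1$. By Lemma 4, whatever paths are used, one iteration of Mend returns $y$ with probability
$$\sum_xq(x)q(y)\frac{r(x)}{3R\,r(y)}=\frac\chi{3R}\,p(y).\tag{1}$$
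So the output has law $p$, and the expected number of iterations is $3R/\chi$.

Let $Q(x,y)$ be the expected cost of one duel on the chosen path. Lemma 3 and the rule for choosing the path give $Q(x,y)\le\min\{2\tau(x,y),\,4R|P_\Lambda(x,y)|^2\}$. The expected number of calls is at most
$$\frac{3R}\chi\Big(2+76\sum_{x,y}q(x)q(y)\Big(1+\frac{r(x)}{r(y)}\Big)Q(x,y)\Big).\tag{2}$$

**(a)** The coefficients of $Q$ in the sum add up to $1+\chi\le2\chi$. Hence (2) is at most $6R+912R\cdot tilt$.

**(b)** Each coefficient equals $p(x)p(y)r(x)(r(x)+r(y))$, which is at most $2R^2p(x)p(y)$. By Lemma 5,
$$\mathbb E_{x,y\sim p}|P_\Lambda(x,y)|^2\le18+196\,spread.$$
Hence (2) is $O(R^4(1+spread))$.

**(c)** Start with $\Lambda=\emptyset$, and keep $\Lambda$ across iterations and outputs. In each iteration, after drawing $x$ and $y$, make extra plain calls. Add each result to $\Lambda$ if its bucket has no rung yet. Stop when the number $t$ of extra calls in this iteration is at least $|P_\Lambda(x,y)|^2$, and run Accept on that path.

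Equation (1) holds conditionally on the past. So the outputs are independent with law $p$, and there are at most $3RM$ iterations in expectation. By Lemmas 3 and 4, an iteration costs $O(R^2t)$ expected calls given $t$.

Let $t'$ count the extra calls made while some nonempty bucket strictly between those of $x$ and $y$ lacks a rung. By Lemma 5,
$$t\le t'+(3+7|h(x)-h(y)|)^2.$$
Since $q\le Rp$, the second term contributes $O_R(M(1+spread))$ in total.

To bound $t'$, recall that collecting at most $B$ coupons, each of probability at least $\pi$, takes at most $(1+\ln B)/\pi$ expected draws. We use this in two ways.

- Over the whole run, $\sum t'$ is at most the time needed to fill every bucket. Its mean is at most $R(1+\ln B)/\min_j\mu_j$.
- Write $\mu(x)$ for the mass of the bucket of $x$. Given the past and $x,y$, the mean of $t'$ is at most $R\kappa(1+\ln B)(1/\mu(x)+1/\mu(y))$. Also $\mathbb E_{x\sim q}[1/\mu(x)]\le RB$.

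The smaller of the two resulting bounds gives (c). ∎

### A.5 Approximate Consistency

Suppose the odds of a pair call on each unordered pair $\{u,v\}$ are only within a factor $e^{\pm\zeta}$ of $q(u)/q(v)$. Run Mend with $\Lambda=\emptyset$ and with $Re^\zeta$ in place of $R$.

A one-edge duel has odds $\tilde s=\alpha(x,y)/\alpha(y,x)$, which is now within a factor $e^{\pm\zeta}$ of $r(x)/r(y)$. The proof of Lemma 4 applies with $\tilde s$ in place of $s$, so (1) holds up to a factor $e^{\pm\zeta}$. The output thus has distortion at most $e^{2\zeta}$, regardless of $R$.

## B Proof of Theorem 2

The idea is to change the number of padded copies of each solution while keeping their total probability under $\mathcal G$ fixed. Plain calls cannot detect the change, but the repairer's output must respond to it. The information must therefore come from pair calls or from $\mathcal A$.

**Lemma 6.** Let $q$ have full support. Let $f:\Omega\to(-\infty,0]$ satisfy:

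1. $(f(x)-f(y))^2\le\dfrac{(q(x)+q(y))^2}{q(x)q(y)}$ for all $x,y$;
2. for all small $\theta>0$, the ratio of the maximum to the minimum of $re^{-\theta f}$ is less than $R$.

Put $v=\operatorname{Var}_pf$. An $(R,M)$-repairer of cost $(c,a)$ satisfies $c\ge(M-a)v$. A $\frac1{20}$-approximate repairer of cost $(c,0)$ satisfies $c\ge Mv/3$ for all large $M$.

*Proof.* We may assume $v>0$. Let $\delta\in\{0,\frac1{20}\}$ be the repairer's error.

*The instances.* In the instance $I_\ell(\theta)$, keep $N_x=\lceil2^\ell e^{\theta f(x)}\rceil$ paddings of each $x\in\Omega$, including the zero padding. Call $x$ the *class* of these solutions. The sampler is consistent and gives each of them probability $q(x)/N_x$.

The instance $I_\ell(0)$ is the padded instance, and the same ladder serves for every $\theta$. By condition 2, the distortion is at most $R$ when $\theta=0$, and also for each small $\theta>0$ once $\ell$ is large. As $\ell\to\infty$, the law of the class of an ideal sample tends to $p_\theta\propto pe^{\theta f}$.

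*The limit experiment.* Define an experiment $E_\theta$ as follows.

- A plain call returns a new solution whose class has law $q$.
- A call to $\mathcal A$ returns a new solution whose class has law $p_\theta$.
- A pair call on distinct solutions of classes $x,y$ has odds $q(x)e^{-\theta f(x)}:q(y)e^{-\theta f(y)}$.

A black-box repairer can be run in $E_\theta$. For each fixed $K$, the law of its first $K$ calls and answers in $I_\ell(\theta)$, with classes recorded, converges in total variation to the law in $E_\theta$. Indeed, the probability of drawing a previously seen solution tends to zero, and all other answer probabilities converge.

Letting $\ell\to\infty$ and then $K\to\infty$ gives two facts. First, in $E_0$ the repairer halts almost surely, with expected call counts at most $c$ and $a$. Second, for all small $\theta\ge0$ and all $F\subseteq\Omega^M$,
$$\Pr\nolimits_\theta[\text{it halts with output classes in }F]\le p_\theta^{\otimes M}(F)+\delta.\tag{3}$$

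*Information received.* Let $L$ be the log-likelihood ratio of the completed run, with classes recorded, under $E_0$ against $E_\theta$. A plain call contributes nothing to $L$. By condition 1, a pair call contributes relative entropy
$$\frac{\theta^2}2(f(x)-f(y))^2\frac{q(x)q(y)}{(q(x)+q(y))^2}+O(\theta^3)\le\frac{\theta^2}2+O(\theta^3).$$
The implied constants depend only on the fixed finite instance. A call to $\mathcal A$ contributes $\mathrm{KL}(p\|p_\theta)=v\theta^2/2+O(\theta^3)$. The increments of $L$ are bounded and the expected number of calls is finite, so
$$\mathbb E_0L\le(c+av)\big(\theta^2/2+O(\theta^3)\big).\tag{4}$$

*Information required.* Every event $H$ consisting of halting runs satisfies $\Pr_\theta[H]=\mathbb E_0[e^{-L}\mathbf 1_H]$. So for any finite partition $(H_i)$ of the halting runs, Jensen's inequality gives
$$\mathbb E_0L\ge\sum_i\Pr\nolimits_0[H_i]\ln\frac{\Pr_0[H_i]}{\Pr_\theta[H_i]}.\tag{5}$$

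Suppose $\delta=0$, and partition the runs by their vector of output classes. In $E_0$ this vector has law $p^{\otimes M}$, by (3) and almost sure halting. Then (3) and (5) give $\mathbb E_0L\ge M\,\mathrm{KL}(p\|p_\theta)$. Compare with (4) and let $\theta\to0$ to obtain $c+av\ge Mv$.

Suppose $\delta=\frac1{20}$ and $a=0$. Take $\theta=2/\sqrt{Mv}$, and let $F$ be the set of vectors with $\sum_i(f(x_i)-\mathbb E_pf)\le\sqrt{Mv}$. As $M\to\infty$, the central limit theorem gives
$$p^{\otimes M}(F)\to\Phi(1)>0.84,\qquad p_\theta^{\otimes M}(F)\to\Phi(-1)<0.16.$$
By (3), for large $M$ the repairer halts in $F$ with probability at least $0.79$ in $E_0$, and at most $0.21$ in $E_\theta$. By (5) and Pinsker's inequality, $\mathbb E_0L\ge2(0.58)^2>0.67$. By (4), $\mathbb E_0L\le(2+o(1))c/(Mv)$. Hence $c\ge Mv/3$ for large $M$. ∎

**Proof of Theorem 2.** For (a), take $q=p$ and $f=h-\max h$. Condition 1 holds because
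$$d(\tau)^2\le\big(\sqrt\tau+1/\sqrt\tau\big)^2=\frac{(p(x)+p(y))^2}{p(x)p(y)},\qquad \tau=\tau(x,y),$$
and Lemma 1 bounds $|h(x)-h(y)|$ by $d(\tau)$. Condition 2 holds because $r\equiv1$ and $R>1$. Thus $c\ge(M-a)\,spread$.

Also, with probability tending to $1$ as $\ell\to\infty$, the $M$ outputs are distinct and are not rungs. Each then came from its own plain call or call to $\mathcal A$, so $c+a\ge M$.

For (b), take one solution $x_0$ of weight $T$ and $T$ solutions of weight $1$. Let $q(x_0)=R/(R+1)$, and divide the remaining probability equally. The distortion is $R$, and $q(x_0)/q(y)=RT$ for $y\ne x_0$. Set $f(x_0)=0$, and $f=-\sqrt{RT}$ elsewhere. Condition 1 reads $RT\le(1+RT)^2/(RT)$. The ratio in condition 2 is $Re^{-\theta\sqrt{RT}}<R$. Since $p(x_0)=1/2$, we have $v=RT/4$.

Part (c) is the approximate case of Lemma 6, with the same two choices of $f$. ∎

## C Proof of Theorem 3

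### C.1 The Upper Bound

A batch of two calls is decisive with probability at least $1/2$, so Deuce makes at most $2+2\cdot2=6$ expected calls. It outputs $y$ with probability
$$\sum_x2q(x)q(y)\frac{q(x)^2}{q(x)^2+q(y)^2}=\sum_xq(x)^2\cdot\frac2{q(x)/q(y)+q(y)/q(x)}.$$
The last factor lies in $[2/(R+1/R),\,1]$, which bounds the distortion. For $R=(1+\varepsilon)/(1-\varepsilon)$, we have $(R+1/R)/2=(1+\varepsilon^2)/(1-\varepsilon^2)$. ∎

### C.2 The Lower Bound

Put $\gamma=(6-c)/56$ and $\lambda=\varepsilon/2$. Suppose, for a contradiction, that the output is always within $\gamma\varepsilon$ of uniform.

Take two classes $\xi=\pm1$, where class $\xi$ has $\lceil2^\ell(1-\lambda\xi)\rceil$ solutions. The sampler picks a class by a fair coin, and then a uniform member of that class. It is $\varepsilon$-close for large $\ell$.

Pass to the limit as in Lemma 6. In the resulting experiment $E_\lambda$, plain calls return new solutions with independent fair classes $\xi_1,\xi_2,\dots$. A pair call on solutions $i,j$ returns $i$ with probability $\frac12\big(1+\lambda(\xi_i-\xi_j)/2\big)$. In both $E_\lambda$ and $E_0$, the algorithm halts after at most $c<6$ expected calls.

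The mean class of a uniform solution tends to $-\lambda$. So the index $Y$ of the output satisfies
$$\mathbb E_\lambda\xi_Y\le-\lambda+2\gamma\varepsilon=-\lambda(1-4\gamma).\tag{6}$$
Fix $K$, and let $H$ be the event that the run makes at most $K$ calls.

*Long runs contribute little.* Let $V$ be the algorithm's view, consisting of its own coins and the outcomes of its pair calls. In $E_0$, the view is independent of the classes. Given the classes, each pair call in $E_\lambda$ has relative entropy at most $\lambda^2$ with respect to a fair coin. So in $E_\lambda$ the mutual information $I(\xi;V)$ is at most $6\lambda^2$.

Write $\bar\xi_i=\mathbb E_\lambda[\xi_i\mid V]$. By Pinsker's inequality and the independence of the classes,
$$\mathbb E_\lambda\bar\xi_Y^{\,2}\le\sum_i\mathbb E_\lambda\bar\xi_i^{\,2}\le2\sum_iI(\xi_i;V)\le2I(\xi;V)\le12\lambda^2.$$
Both $Y$ and $H$ are determined by $V$, and $\Pr_\lambda[H^c]\le6/K$. By Cauchy–Schwarz,
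$$\big|\mathbb E_\lambda[\xi_Y\mathbf 1_{H^c}]\big|\le9\lambda/\sqrt K.\tag{7}$$

*Short runs must output a net loser.* A solution *wins* a pair call if it is returned, and *loses* it if the other solution is. Let $S_i$ be the number of losses minus the number of wins of solution $i$ during the first $K$ calls. Suppose $K\lambda\le1$. On $H$, the likelihood ratio of $E_\lambda$ to $E_0$ is
$$\prod_{\text{pair calls}}\Big(1+\frac\lambda2(\xi_{\text{winner}}-\xi_{\text{loser}})\Big)=1-\frac\lambda2\sum_iS_i\xi_i+O(K^2\lambda^2).$$
Multiply by $\xi_Y\mathbf 1_H$ and take expectations in $E_0$, where the classes are independent of $V$. This gives
$$\mathbb E_\lambda[\xi_Y\mathbf 1_H]=-\frac\lambda2\,\mathbb E_0[S_Y\mathbf 1_H]+O(K^2\lambda^2).$$
Combining this with (6) and (7),
$$\mathbb E_0[S_Y\mathbf 1_H]\ge2-8\gamma-18/\sqrt K-O(K^2\lambda).\tag{8}$$

*Two net losses cost six calls.* Consider the potential
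$$\Psi=\sum_i\frac{(S_i+1)(S_i+2)}2,$$
summed over the solutions seen so far. A plain call increases $\Psi$ by $1$. In $E_0$, a pair call changes each of two scores by a fair $\pm1$, so it increases $\Psi$ by $1$ in expectation. Stopping at the end of the run or after $K$ calls, whichever comes first, gives $\mathbb E_0\Psi\le c$.

Every term of $\Psi$ is nonnegative, because the scores are integers. Moreover,
$$\frac{(S+1)(S+2)}2=\frac72S-1+\frac{(S-2)^2}2.$$
Keeping only the term of the output and using (8),
$$c\ge\frac72\,\mathbb E_0[S_Y\mathbf 1_H]-1\ge6-28\gamma-\frac{63}{\sqrt K}-O(K^2\lambda).$$
Here $28\gamma=(6-c)/2$. Choosing $K$ large and then $\varepsilon$ small makes the right side exceed $c$, a contradiction. ∎
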